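# The Price of Dropping Rank Invariance in Quantile Regression Kink Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang and Sasaki (2019) showed that the quantile regression kink design (QRKD) estimand keeps a causal meaning when rank invariance fails. We determine what that failure costs in precision. Consider a sharp design with a piecewise linear policy, and densities that are bounded above and locally bounded below. Let individual responses and selection into the running variable be uniformly Hölder of order $s>1$. Let the outcome density and the effect at the kink be Hölder of order $\beta\ge1$ in the outcome. The minimax rate at one quantile is then
$$n^{-(s-1)/(2s+1)}+(\log^3n/n)^{\beta/(2\beta+2)},$$
and $\log^3n$ becomes $\log^4n$ uniformly over an interval of quantiles. The lower bound holds even under exogeneity, whereas exogenous rank-invariant models have only the first term. A multiscale estimator, tuned with the smoothness constants, attains the rate. Local polynomial quantile regression, with any fixed order and nonrandom bandwidth, is not uniformly consistent on this class. In exogenous linear random coefficient models with bounded slopes and $\beta$-Hölder coefficient densities, its best rate at one quantile is $n^{-\beta/(2\beta+3)}$, while the minimax rate is $n^{-\beta/(2\beta+2)}$.

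## 1 Introduction

Regression kink designs recover causal effects from a change in the slope of a policy rule (Card, Lee, Pei and Weber, 2015; Landais, 2015). Chiang and Sasaki (2019), henceforth CS, study the quantile version
$$QRKD(\tau)=\frac{\partial_xQ(\tau|0^+)-\partial_xQ(\tau|0^-)}{b'(0^+)-b'(0^-)},\tag{1.1}$$
where $Q(\tau|x)$ is the conditional quantile of the outcome and the policy $b$ has a kink at zero.

Let $Y=g(b(X),X,\varepsilon)$, and let $g_1$ be the derivative of $g$ in its first argument. The main theorem of CS expresses (1.1) as a weighted average of $g_1$, without requiring $\varepsilon$ to be scalar or $g$ to be monotone. By the coarea formula, their weights are a version of the conditional law of $\varepsilon$ given $(X,Y)$. The causal parameter is therefore
$$\theta(\tau)=E[\,g_1(b(0),0,\varepsilon)\mid X=0,\ Y=Q(\tau|0)\,].\tag{1.2}$$

CS estimate it by local polynomial quantile regression, assuming that $Q(\tau|\cdot)$ is smooth on each side of the kink. Under exogeneity and rank invariance, $Q(\tau|\cdot)$ is one individual's response curve, so smooth responses deliver this assumption. Once response curves cross, they do not. This paper asks how precisely (1.2) can then be estimated, and by what method.

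Let $s>1$ be the smoothness of responses and selection in $x$. Let $\beta\ge1$ be the smoothness, in the outcome, of the density and the effect at the kink. Under Assumption 1 below, we obtain the following rates at a single quantile. The last column is the best worst-case rate of the CS estimator over fixed polynomial orders and nonrandom bandwidths.

| Class of models | Minimax rate | CS estimator |
|---|---|---|
| Exogenous and rank invariant | $n^{-\frac{s-1}{2s+1}}$ | $n^{-\frac{s-1}{2s+1}}$ |
| Exogenous and linear, with bounded random slopes and $\beta$-Hölder coefficient densities | $n^{-\frac{\beta}{2\beta+2}}$ | $n^{-\frac{\beta}{2\beta+3}}$ |
| General | $n^{-\frac{s-1}{2s+1}}+\big(\frac{\log^3n}{n}\big)^{\frac{\beta}{2\beta+2}}$ | not uniformly consistent |

The exponent $\beta/(2\beta+2)$ has a simple origin. Change the mean effect by $\delta^\beta$ for individuals whose outcomes at the kink lie in an interval of length $\delta$. If slopes are heterogeneous, these individuals mix with their neighbors once $x$ exceeds $\delta$. The change can then be hidden outside a box of side $\delta$, which holds about $n\delta^2$ observations. Detecting it requires $n\delta^{2\beta+2}\gtrsim1$. The logarithm arises because the right-hand slopes are observed only for $x>0$. Most of a perturbation can be placed at negative $x$, where it generates no data.

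These are worst-case statements. They do not contradict the limit theory of CS, which concerns a fixed distribution with a sufficiently smooth quantile function.

**Literature.** Hoderlein and Mammen (2007) identify conditional means of marginal effects from quantile derivatives. Chiang, Hsu and Sasaki (2019), Wang and Zhang (2025) and Schindl and Wasserman (2026) extend identification and inference for distributional effects at kinks. The first row of the table is the classical rate for a derivative (Stone, 1980), and serves only as a benchmark.

Yi, Balakrishnan and Mena (2026) find minimax rates for velocity fields estimated from snapshots of a population. In one dimension their target is a quantile derivative. They assume that the marginal distributions are smooth in time, and obtain the classical exponent. Gaillac (2024) studies the conditional mean of the slope in linear random coefficient models and gives an estimator that is rate optimal in his setting. His is the closest work to our second row, and we do not claim that our conditions there nest his. To our knowledge, the third row and the negative results in the last column are new.

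Hoderlein, Klemelä and Mammen (2010), Holzmann and Meister (2020) and Gaillac and Gautier (2022) estimate the whole coefficient density. We borrow the Fourier slice identity from this literature. Like Holzmann and Meister, we perturb a density with Cauchy tails by a band-limited function.

## 2 Limits to Estimation of the QRKD Effect

We take $b(x)=x_+=\max(x,0)$. Any continuous policy that is linear on each side of a kink reduces to this one by an affine change of the first two arguments of $g$. The change multiplies $g_1$ by the known difference in slopes.

The function $g$ is continuously differentiable, and $\varepsilon$ takes values in a subset $\mathcal E$ of a Euclidean space of any dimension. Write $H(x,\epsilon)=g(x_+,x,\epsilon)$, so that
$$g_1(0,0,\epsilon)=\partial_xH(0^+,\epsilon)-\partial_xH(0^-,\epsilon).$$
We observe $n$ independent copies of $(X,Y)$. Let $F(y|x)$ and $f(y|x)$ be the conditional distribution function and density of $Y$. Put $F_0=F(\cdot|0)$, $f_0=f(\cdot|0)$, $q_\tau=Q(\tau|0)$ and
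$$\nu(y)=f_0(y)\,E[g_1(0,0,\varepsilon)\mid X=0,Y=y].$$

Let $T\subset(0,1)$ be a closed interval. Set $\iota=0$ if $T$ is a single point and $\iota=1$ otherwise. The Hölder norm $\|u\|_t$ is the largest of the sup norms of $u,\dots,u^{(\lceil t\rceil-1)}$ and the Hölder constant of $u^{(\lceil t\rceil-1)}$ with exponent $t-\lceil t\rceil+1$. Fix $s>1$, $\beta\ge1$ and $L$.

**Assumption 1.**

(i) $X$ takes values in $[-1,1]$, where its density lies between $1/L$ and $L$.

(ii) For all $\epsilon\in\mathcal E$, $\|H(\cdot,\epsilon)-H(0,\epsilon)\|_s\le L$ on $[-1,0]$ and on $[0,1]$.

(iii) The law of $\varepsilon$ given $X=x$ has a density $\ell(x,\cdot)$ with respect to a probability measure $\lambda$, and $\|\ell(\cdot,\epsilon)\|_s\le L$ on $[-1,1]$ for all $\epsilon\in\mathcal E$.

(iv) The density $f(y|x)$ exists and is at most $L$. For $\tau\in T$, we have $|q_\tau|\le L$, and $f(y|x)\ge1/L$ whenever $|y-Q(\tau|x)|\le1$.

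(v) There are versions of $f_0$ and $\nu$ with $\|f_0\|_\beta\le L$ and $\|\nu\|_\beta\le L$ on $\mathbb R$.

Parts (ii) and (iii) restrict the structure. Part (iii) allows endogeneity and is a smooth selection condition of the type used by Card, Lee, Pei and Weber (2015). Part (v) concerns only the point $x=0$, and it defines $\theta(\tau)=\nu(q_\tau)/f_0(q_\tau)$ at every $\tau\in T$.

Let $\mathcal P$ be the class of models that satisfy Assumption 1. A model is *exogenous* if $\varepsilon$ is independent of $X$. Throughout, $L$ is at least a sufficiently large constant that depends on $(s,\beta,T)$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the model.

We call $r$ a *lower rate* for a class if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\text{class}}\ \Pr\Big(\sup_{\tau\in T}|\hat\theta(\tau)-\theta(\tau)|\ge cr\Big)>0.$$
An estimator *attains* $r$ if $\sup_T|\hat\theta-\theta|=O_p(r)$ uniformly over the class. A lower rate that is attained is the minimax rate.

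### 2.1 Illustration: The Rate under Rank Invariance

Let $\mathcal P_{RI}$ consist of the exogenous models in $\mathcal P$ for which $\mathcal E$ is an interval and $H(x,\cdot)$ is strictly increasing for each $x$. If $\epsilon_\tau$ is the $\tau$-quantile of $\varepsilon$, then
$$Q(\tau|x)=H(x,\epsilon_\tau),\qquad QRKD(\tau)=g_1(0,0,\epsilon_\tau)=\theta(\tau).\tag{2.1}$$
The quantile function inherits all the smoothness of individual responses. Theorems 1 and 3 confirm that the minimax rate is the usual one,
$$r_n^{RI}=n^{-(s-1)/(2s+1)}.$$
It does not involve $\beta$, and its exponent approaches $1/2$ as $s$ grows.

### 2.2 General Result: Lower Bounds without Rank Invariance

Crossing is costly even when responses are linear. Consider
$$Y=A+B_-\min(X,0)+B_+\max(X,0),\qquad (A,B_-,B_+)\text{ independent of }X.\tag{2.2}$$
Here $g=A+(B_+-B_-)b+B_-x$, a special case of the random coefficient model in CS. If $|B_\pm|\le L$, parts (ii) and (iii) of Assumption 1 hold for every $s$.

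Let $\mathcal P_{RC}$ consist of the models (2.2) in $\mathcal P$ for which each pair $(A,B_\pm)$ has a density $f_\pm$ with $\|f_\pm(\cdot,v)\|_\beta\le L$ for all $v$. Define
$$r_n^{RC}=\Big(\frac{\log^\iota n}{n}\Big)^{\frac{\beta}{2\beta+2}},\qquad r_n=r_n^{RI}+\Big(\frac{\log^{3+\iota}n}{n}\Big)^{\frac{\beta}{2\beta+2}}.$$

The lower bounds perturb a baseline model. Fix a positive $C^\infty$ density $f_A$ that equals a constant $c_0$ on $[-a_0,a_0]$ and is proportional to $(1+a^2)^{-1}$ for large $|a|$. By taking $a_0$ large and $2a_0c_0$ close to one, we arrange that its quantiles $q_\tau$, $\tau\in T$, lie in $[-a_0+4,a_0-4]$. Fix also an even $C^\infty$ density $f_B$ that is supported in $[-2,2]$ and positive on $[-1,1]$.

For independent $A\sim f_A$ and $B\sim f_B$, let $F^\circ(y|x)$ and $f^\circ(y|x)$ be the distribution function and density of $A+Bx$. For $|x|\le1$ and $\tau\in T$,
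$$f^\circ(y|x)\ge\frac{c}{1+y^2}\ \text{ for all }y,\qquad F^\circ(y|x)=\tau+c_0(y-q_\tau)\ \text{ for }|y-q_\tau|\le2.\tag{2.3}$$

Let $G(a)=\int\kappa(\omega)e^{i\omega a}d\omega$, where $\kappa$ is an even $C^\infty$ probability density supported in $\{1\le|\omega|\le2\}$. Thus $G$ is a real Schwartz function with $|G|\le G(0)=1$. Let $\mathcal B$ be the set of real Schwartz functions $\psi$ with $\psi(0)=0$ whose Fourier transforms are supported in $[-1,1]$. Put $N(\psi)=\int(1+t^2)|\psi(t)|dt$.

The first lemma shows that crossing straight lines can imprint any $\psi\in\mathcal B$ on the conditional distribution, at any scale.

**Lemma 1.** *There is $c_1>0$ such that the following holds. Let $\psi\in\mathcal B$, $0<\delta\le1$, $|y_0|\le a_0$ and $\alpha\ge0$, with $\alpha N(\psi)\le c_1$. Then there is a pair $(A,B)$ with $|B|\le2$ and a $C^\infty$ density $f_{AB}$ such that:*

*(a) For $|x|\le1$,*
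$$\Pr(A+Bx\le y)=F^\circ(y|x)+\alpha\delta\,G\Big(\frac{y-y_0}{\delta}\Big)\psi\Big(\frac x\delta\Big).$$
*These distributions satisfy Assumption 1(iv), and their $\tau$-quantiles, $\tau\in T$, lie within one of $q_\tau$.*

*(b) $A\sim f_A$, and $f_A(a)E[B|A=a]=-\alpha\psi'(0)\,G((a-y_0)/\delta)$.*

*(c) $\|f_{AB}(\cdot,v)\|_\beta\le C(1+\alpha N(\psi)\delta^{-\beta})$ for all $v$.*

The second lemma supplies a profile that is steep at zero but small on the positive half-line.

**Lemma 2.** *For each $R\ge1$ there is $\psi_R\in\mathcal B$ with*
$$\psi_R'(0)=R,\qquad\int_0^\infty\psi_R(t)^2dt\le C/R,\qquad N(\psi_R)\le Ce^R.$$

Both lemmas are proved in Appendix A.1. Their constants do not depend on $L$.

**Theorem 1.** *(i) $r_n^{RI}$ is a lower rate for $\mathcal P_{RI}$. (ii) $r_n^{RC}$ is a lower rate for $\mathcal P_{RC}$. (iii) $r_n$ is a lower rate for the exogenous models in $\mathcal P$. All three statements remain true if we keep only models in which $QRKD(\tau)$ exists and equals $\theta(\tau)$ on $T$.*

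*Proof.* We use two standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). Let $KL$ denote Kullback–Leibler divergence, and suppose that the parameters of the models considered are pairwise at least $2d$ apart.

- With two models and $nKL\le C$, every estimator errs by at least $d$ with probability at least $e^{-C}/4$ under one of them.
- With models $P_0,\dots,P_m$, $m\ge2$, and $nKL(P_l,P_0)\le(\log m)/10$ for all $l$, the same holds with a positive absolute constant in place of $e^{-C}/4$.

In every model below, $X$ is uniform on $[-1,1]$ and independent of $\varepsilon$. The constant $c_*>0$ is chosen small.

(i) Let $h=n^{-1/(2s+1)}$. Take a $C^\infty$ function $\chi$ supported in $[-1,1]$ with $\chi(0)=0$ and $\chi'(0)=1$. With $A\sim f_A$, compare $Y=A$ and $Y=A+c_*h^s\chi(b(X)/h)$. Both models belong to $\mathcal P_{RI}$, and their effects differ by $c_*h^{s-1}=c_*r_n^{RI}$.

Since $|f_A'(a)|\le C/(1+a^2)$, bounding $KL$ by the $\chi^2$ divergence gives
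$$KL(f_A(\cdot-t),f_A)\le Ct^2\qquad(|t|\le1).\tag{2.4}$$
Hence $nKL\le Cnh^{2s+1}=C$, which proves (i). Equation (2.1) gives $QRKD=\theta$.

(ii) and (iii). By (i), only the second term of $r_n$ needs proof in (iii). Choose
$$\text{for (ii):}\quad\delta^{2\beta+2}=\frac{\log^\iota n}{n},\ \ R=1;\qquad\text{for (iii):}\quad\delta^{2\beta+2}=\frac{\log^{3+\iota}n}{n},\ \ R=\beta\log\frac1\delta.$$
Set $\alpha=c_*\delta^\beta/R$. In both cases $\alpha N(\psi_R)\le Cc_*\delta^\beta e^R\le c_1$.

In (2.2), draw $(A,B_+)$ from Lemma 1 with $\psi=\psi_R$, and draw $B_-\sim f_B$ independently. By Lemma 1(b), $f_0=f_A$ and
$$\nu(y)=-c_*\delta^\beta G\Big(\frac{y-y_0}\delta\Big),\qquad\theta(\tau)=-\frac{c_*\delta^\beta}{c_0}G\Big(\frac{q_\tau-y_0}\delta\Big).$$
Thus $\|\nu\|_\beta\le Cc_*$, and the model belongs to $\mathcal P$. In case (ii) it belongs to $\mathcal P_{RC}$, by Lemma 1(c). Implicit differentiation of Lemma 1(a) and (2.3) gives $\partial_xQ(\tau|0^+)=\theta(\tau)$ and $\partial_xQ(\tau|0^-)=0$, so $QRKD=\theta$.

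Let $P_0$ be the model with $\alpha=0$, in which $\theta=0$. The two models generate the same data for $x<0$. By (2.3) and Lemma 2, the divergence from $P_0$ satisfies
$$KL\le C\alpha^2\int(1+y^2)\,G'\Big(\frac{y-y_0}\delta\Big)^2dy\int_0^1\psi_R\Big(\frac x\delta\Big)^2dx\le\frac{Cc_*^2\delta^{2\beta+2}}{R^3}\le\frac{Cc_*^2\log^\iota n}{n}.$$

If $T=\{\tau\}$, take $y_0=q_\tau$ and apply the two-model bound.

Otherwise, choose $D$ so that $|G(t)|\le1/2$ for $|t|\ge D$. Let $y_0$ range over a grid of spacing $D\delta$ in the interval $\{q_\tau:\tau\in T\}$. This gives $m\ge c/\delta$ models, so $\log m\ge c\log n$. Their effects are at sup distance at least $c_*\delta^\beta/(2c_0)$ from each other and from zero. The second bound applies when $c_*$ is small. ∎

## 3 Estimation

### 3.1 A Multiscale Estimator and Its Rate

A feature of the outcome distribution at scale $2^{-j}$ persists over a range of $x$ of order $2^{-j}$. Coarse features can therefore be estimated from wider windows than fine ones. We split the indicator $1\{Y\le y\}$ into dyadic scales, in the manner of Littlewood and Paley, and run a separate mean kink regression at each scale.

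Let $k$ be an even Schwartz function whose Fourier transform is nonnegative, equals one on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. Put $\Phi(t)=\int_{-\infty}^tk$ and
$$\varphi_0(t)=\Phi(t),\qquad\varphi_j(t)=\Phi(2^jt)-\Phi(2^{j-1}t)\quad(j\ge1).$$

For $j=0,\dots,J$ and each sign, regress $\varphi_j(y-Y_i)$ by least squares on a polynomial of degree $m_j$ in $X_i$, using the observations with $0<\pm X_i\le h_j$. Call the fitted polynomial $\hat M_j^\pm(x;y)$. Define
$$\hat F(y)=\sum_{j=0}^J\hat M_j^+(0;y),\qquad\hat f=\hat F',\qquad\hat\nu(y)=-\sum_{j=0}^J\big[\partial_x\hat M_j^+(0;y)-\partial_x\hat M_j^-(0;y)\big].$$
With $I=[-L-1,L+1]$, the estimator is
$$\hat q_\tau=-L-1+\int_I1\{\hat F(y)\le\tau\}\,dy,\qquad\hat\theta(\tau)=\frac{\hat\nu(\hat q_\tau)}{\hat f(\hat q_\tau)}.$$
The formula for $\hat q_\tau$ is a monotone rearrangement, as in Chernozhukov, Fernández-Val and Galichon (2010). Set $\hat\theta=0$ if a regression is singular or the denominator vanishes.

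For a target rate $r$, take $J=\lceil\beta^{-1}\log_2(1/r)\rceil$. We use one of two tunings:
$$r=r_n,\qquad h_j=\min\Big\{n^{-\frac1{2s+1}}2^{-j/6},\ \frac{j+1}{3\cdot2^j}\Big\},\qquad m_j=\lceil2(L+s)(j+1)\rceil;\tag{3.1}$$
$$r=r_n^{RC},\qquad h_j=2^{-j},\qquad m_j=J-j+1.\tag{3.2}$$

**Theorem 2.** *With tuning (3.1), $\hat\theta$ attains $r_n$ on $\mathcal P$. With tuning (3.2), it attains $r_n^{RC}$ on $\mathcal P_{RC}$.*

The proof is in Appendices A.2–A.4. The next corollary follows from Theorems 1 and 2 by comparing exponents.

**Corollary 1.** *The minimax rate is $r_n$ both on $\mathcal P$ and on its exogenous subclass. It is of the same order as $r_n^{RI}$ if and only if $\beta>2(s-1)/3$.*

Among exogenous designs, then, dropping rank invariance is free above this threshold. It costs a logarithmic factor at the threshold and a power of $n$ below it. Allowing smooth endogeneity afterwards costs nothing more. For example, with $s=3$ and $\beta=1$, the rate at one quantile falls from $n^{-2/7}$ to $n^{-1/4}\log^{3/4}n$. The latter rate does not improve however large $s$ becomes.

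### 3.2 Local Polynomial Quantile Regression

We now turn to the CS estimator. Fix $p\ge1$ and let
$$z(u)=\big(1,\ u1\{u>0\},\ u1\{u<0\},\ \dots,\ u^p1\{u>0\},\ u^p1\{u<0\}\big)'.$$
Let $K\ge0$ be a bounded kernel supported in $[-1,1]$, with $\int Kzz'$ positive definite. For a bandwidth $h\in(0,1]$, the estimator is $\widehat{QRKD}(\tau)=(\hat{\mathbf c}_{\tau,2}-\hat{\mathbf c}_{\tau,3})/h$, where
$$\hat{\mathbf c}_\tau\in\arg\min_{\mathbf c}\sum_iK(X_i/h)\,\rho_\tau\big(Y_i-z(X_i/h)'\mathbf c\big),\qquad\rho_\tau(u)=u(\tau-1\{u<0\}).$$
Ties are broken using only the observations with $|X_i|\le h$.

**Theorem 3.** *(i) With $p\ge s-1$ and $h=n^{-1/(2s+1)}$, $\widehat{QRKD}$ attains $r_n^{RI}$ on $\mathcal P_{RI}$. With $p\ge\beta$ and $h=n^{-1/(2\beta+3)}$, it attains $n^{-\beta/(2\beta+3)}$ on $\mathcal P_{RC}$.*

*(ii) Fix any $p$, $K$ and $\tau\in T$. There is $c>0$ such that, for all $n$ and every nonrandom $h\in(0,1]$,*
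$$\sup_{\mathcal P_{RC}}\Pr\big(|\widehat{QRKD}(\tau)-\theta(\tau)|\ge cn^{-\beta/(2\beta+3)}\big)\ge c,\qquad\sup_{\mathcal P}\Pr\big(|\widehat{QRKD}(\tau)-\theta(\tau)|\ge c\big)\ge c.$$

The proof is in Appendix A.5. The models that produce the bias in part (ii) have the form $Y=A+BX$, with $(A,B)$ independent of $X$ and a $C^\infty$ density. The policy affects nobody in these models, and every response is a straight line through the kink. The estimator nevertheless reports a kink, because the lines cross in a way that bends the quantile function within the window.

## 4 Summary

CS showed that rank invariance is not needed to give the QRKD a causal interpretation. We have shown that it can matter for precision. Under Assumption 1, the minimax rate without it is $r_n$, which matches the exogenous rank-invariant rate exactly when $\beta>2(s-1)/3$. A sum of mean kink regressions with scale-dependent bandwidths attains this rate. Local polynomial quantile regression of fixed order and nonrandom bandwidth does not.

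Our tuning uses $(s,\beta,L)$, and we do not address adaptation or confidence bands. For rank-invariant models with an endogenous running variable, our results place the minimax rate between $r_n^{RI}$ and $r_n$. They determine it only when $\beta>2(s-1)/3$.

## A Mathematical Appendix

We use two facts about an entire function $u$ of exponential type at most $\sigma$ (Boas, 1954, Chapters 6 and 11).

- *Paley–Wiener theorem.* If $u$ is square integrable on $\mathbb R$, its Fourier transform is supported in $[-\sigma,\sigma]$.
- *Bernstein's derivative inequality.* If $u$ is bounded on $\mathbb R$, then $\sup_{\mathbb R}|u^{(d)}|\le\sigma^d\sup_{\mathbb R}|u|$ for all $d$.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\psi(t)=\int\Psi(\xi)e^{i\xi t}d\xi$. The function $\Psi$ is smooth, vanishes outside $[-1,1]$, and satisfies $\Psi(-\xi)=\overline{\Psi(\xi)}$. Each of $\psi,\Psi,\Psi',\Psi''$ is bounded by $N(\psi)$. Define
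$$\zeta(a,v)=\int i\omega|\omega|\,\kappa(\omega)\,\Psi(-\omega v)\,e^{i\omega a}d\omega.$$
This function is real and smooth. It vanishes for $|v|\ge1$, because $|\omega|\ge1$ on the support of $\kappa$. Two integrations by parts in $\omega$ give, for each $d\ge0$,
$$|\partial_a^d\zeta(a,v)|\le C_dN(\psi)/(1+a^2).\tag{A.1}$$
The substitution $\xi=-\omega v$ gives
$$\int\zeta(a-vt,v)\,dv=G'(a)\psi(t),\qquad\int v\,\zeta(a,v)\,dv=-G(a)\psi'(0).\tag{A.2}$$

Set
$$f_{AB}(a,v)=f_A(a)f_B(v)+\alpha\,\zeta\big((a-y_0)/\delta,\ v\big).$$
We have $1+a^2\le C(1+(a-y_0)^2/\delta^2)$. Hence, by (A.1), the second term is at most half the first in absolute value when $c_1$ is small. The first identity in (A.2), at $t=0$, shows that the $a$-marginal is $f_A$. So $f_{AB}$ is a probability density. The second identity gives (b), and (A.1) gives (c).

At $t=x/\delta$, the first identity shows that $A+Bx$ has density
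$$f^\circ(y|x)+\alpha G'((y-y_0)/\delta)\,\psi(x/\delta).$$
Integration gives the formula in (a). This density lies between $f^\circ/2$ and $3f^\circ/2$. The distribution function differs from $F^\circ$ by at most $c_1$, which we take smaller than $c_0$. The remaining claims in (a) now follow from (2.3). ∎

*Proof of Lemma 2.* We substitute a quadratic into $\cos\sqrt{\cdot}$, the device behind the Dolph–Chebyshev and Kaiser windows of signal processing. Let $\chi_0$ be an even $C^\infty$ probability density supported in $[-1,1]$, and define
$$\Lambda(v)=v\int\cos(\xi\sqrt v)\,\chi_0(\xi)\,d\xi,\qquad\psi_R(t)=\Lambda\big(t(t+R)\big).$$
The function $\Lambda$ is entire and real on $\mathbb R$, with $\Lambda(0)=0$, $\Lambda'(0)=1$ and $|\Lambda(v)|\le|v|e^{\sqrt{|v|}}$. It decays faster than any power as $v\to+\infty$.

Since $|t(t+R)|^{1/2}\le|t|+R/2$ for complex $t$, the function $\psi_R$ has exponential type at most one. It also decays faster than any power on $\mathbb R$. Its Fourier transform is therefore smooth and supported in $[-1,1]$. Thus $\psi_R\in\mathcal B$, and $\psi_R'(0)=R$.

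The substitution $v=t(t+R)$ has $dv/dt\ge R$ for $t\ge0$, so $\int_0^\infty\psi_R^2\le R^{-1}\int_0^\infty\Lambda^2$.

Finally, $|\psi_R|\le R^2e^{R/2}$ on $[-R,0]$, and $|\psi_R(t)|=|\psi_R(-R-t)|\le C(1+t^2)^{-2}$ for $t\ge0$. Hence $N(\psi_R)\le CR^5e^{R/2}\le Ce^R$. ∎

### A.2 Polynomial Approximation at Each Scale

In Appendices A.2–A.4, $n$ is large. Both tunings satisfy, for $0\le j\le J$,
$$2^J\le2r^{-1/\beta}\le2n^{1/4},\qquad2^jh_j\le m_j\le C\log n,\qquad nh_j2^{-j}\ge cn^{3/8}.\tag{A.3}$$
The last bound uses $n^{-1/(2s+1)}\ge n^{-1/3}$ and $2^{-7j/6}\ge cn^{-7/24}$.

Let $u_j$ stand for either $\varphi_j$ or $2^{-j}\varphi_j'$. Put $W_0=1$, and $W_j(t)=(1+2^j|t|)^{-2}$ for $j\ge1$. For $j\ge1$ we have $u_j=u(2^j\cdot)$, where $u$ is one of two fixed Schwartz functions. Their Fourier transforms vanish near zero, so all their moments vanish.

The function $k$ is entire with $|k(t)|\le Ce^{|\operatorname{Im}t|}$. Integrating along a vertical segment gives the same bound for $\Phi$. Consequently,
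$$|u_j(t)|\le Ce^{2^j|\operatorname{Im}t|}\ \ (t\in\mathbb C),\qquad|u_j|+2^{-j}|u_j'|\le CW_j\ \text{ on }\mathbb R.\tag{A.4}$$
Assumption 1(iv) gives
$$E[W_j(y-Y)\mid X=x]\le C2^{-j}.\tag{A.5}$$

**Lemma 3.** *Fix $y\in\mathbb R$ and let $M(x)=E[u_j(y-Y)|X=x]$. There are polynomials $\Pi_\pm$ of degree at most $m_j$ such that*
$$\Pi_\pm(0)=(u_j*f_0)(y),\qquad\Pi_+'(0)-\Pi_-'(0)=-(u_j'*\nu)(y),$$
*and $|M(x)-\Pi_\pm(x)|\le C\Delta_j$ for $0\le\pm x\le h_j$. Here*
$$\Delta_j=h_j^s\ \text{ on }\mathcal P\text{ with (3.1)},\qquad\Delta_j=2^{-j(\beta+1)}\frac{L^{m_j+1}}{(m_j+1)!}\ \text{ on }\mathcal P_{RC}\text{ with (3.2)}.$$

*Proof.* We have $M(x)=\int u_j(y-H(x,\epsilon))\,\ell(x,\epsilon)\,d\lambda(\epsilon)$, so $M(0)=(u_j*f_0)(y)$. Differentiate under the integral on each side of zero. The terms that contain $\partial_x\ell$ are the same on both sides, which leaves
$$M'(0^+)-M'(0^-)=-(u_j'*\nu)(y).$$
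It therefore suffices to find polynomials that match the value and one-sided slope of $M$ at zero and obey the error bound. We treat $x\ge0$; the other side is identical.

*The class $\mathcal P$.* Let $\tilde H$ and $\tilde\ell$ be the Taylor polynomials in $x$ of $H$ and $\ell$ at $0^+$, of degree $\lceil s\rceil-1\ge1$. Put
$$\tilde M(x)=\int u_j(y-\tilde H(x,\epsilon))\,\tilde\ell(x,\epsilon)\,d\lambda(\epsilon).$$
This function is entire and has the same value and right slope at zero as $M$.

For $0\le x\le h_j$, both $|H-\tilde H|$ and $|\ell-\tilde\ell|$ are at most $Lh_j^s$. Since $s>1$, we also have $2^jh_j^s\le(j+1)^s2^{-j(s-1)}\le C$. The mean value theorem and (A.4) then give
$$|u_j(y-H)-u_j(y-\tilde H)|\le C2^jh_j^s\,W_j(y-H).$$
Integrate this against $\ell\,d\lambda$ and use (A.5). Replacing $\ell$ by $\tilde\ell$ costs a further $Ch_j^s$, because $u_j$ is bounded. Hence $|M-\tilde M|\le Ch_j^s$ on $[0,h_j]$.

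Let $\varrho=(j+1)2^{-j}\le1$. For complex $x$ with $|x|\le\varrho$, we have $|\tilde H(x,\epsilon)-H(0,\epsilon)|\le2L\varrho$ and $|\tilde\ell(x,\epsilon)|\le3L$. By (A.4), $|\tilde M(x)|\le Ce^{2L(j+1)}$ on this disc.

Let $\Pi_+$ be the Taylor polynomial of $\tilde M$ of degree $m_j$. Since $h_j/\varrho\le\min\{1/3,\,2^jh_j\}$, Cauchy's estimates give
$$\sup_{[0,h_j]}|\tilde M-\Pi_+|\le Ce^{2L(j+1)}(h_j/\varrho)^{m_j+1}\le Ce^{2L(j+1)}(2^jh_j)^s\,3^{-(m_j+1-s)}\le Ch_j^s.$$
The last step uses $m_j+1-s\ge2L(j+1)+sj$.

*The class $\mathcal P_{RC}$.* For $x\ge0$, $M$ agrees with $\tilde M(x)=E\,u_j(y-A-B_+x)$. By (A.4), $\tilde M$ is entire of exponential type at most $L2^j$.

On $\mathbb R$ we have $|\tilde M|\le C2^{-j(\beta+1)}$. This is immediate for $j=0$. For $j\ge1$, write
$$\tilde M(x)=2^{-j}\int_{-L}^L\int u(t)\,f_+(y-vx-2^{-j}t,\ v)\,dt\,dv,$$
expand $f_+$ in its first argument, and use the vanishing moments of $u$.

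Bernstein's derivative inequality now gives $|\tilde M^{(d)}|\le C2^{-j(\beta+1)}(L2^j)^d$, with $C$ independent of $d$. The Taylor polynomial of degree $m_j$ therefore has error at most $C\Delta_j$ on $[0,2^{-j}]$. ∎

### A.3 Least Squares Weights

Each of $\hat F$, $\hat f$ and $\hat\nu$ has the form
$$\sum_{j=0}^J\sum_{i=1}^nw_{ij}\,u_j(y-Y_i),\tag{A.6}$$
with weights that depend only on $X_1,\dots,X_n$. For $\hat F$ and $\hat\nu$ we have $u_j=\varphi_j$. For $\hat f$ we take $u_j=2^{-j}\varphi_j'$ and multiply the weights of $\hat F$ by $2^j$.

**Lemma 4.** *There is an event $\Omega_n$, determined by $X_1,\dots,X_n$, whose probability tends to one uniformly over $\mathcal P$. On $\Omega_n$, all the regressions are nonsingular, and the three sets of weights satisfy, for every $j\le J$,*
$$\sum_iw_{ij}^2\le\frac{Cm_j^6}{nh_j^3},\qquad\sum_i|w_{ij}|\le\frac{Cm_j^3}{h_j},\qquad\max_i|w_{ij}|\le\frac{Cm_j^4}{nh_j^2}.$$

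*Proof.* Drop the index $j$ and consider the right side of the kink. Let $P=(P_0,\dots,P_m)^\top$ collect the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|P_l|\le\sqrt{2l+1}$ and $|P_l'(0)|=l(l+1)\sqrt{2l+1}$. Hence $\|P\|\le m+1$ on $[0,1]$ and $\|P'(0)\|\le(m+1)^3$.

Define
$$\Gamma=\frac1{nh}\sum_{0<X_i\le h}P(X_i/h)P(X_i/h)^\top.$$
The eigenvalues of $E\Gamma$ lie in $[1/L,L]$. In Frobenius norm, $E\|\Gamma-E\Gamma\|^2\le L(m+1)^4/(nh)$. Let $\Omega_n$ be the event that $\|\Gamma-E\Gamma\|\le1/(2L)$ for all $j\le J$ and on both sides. By (A.3) and Markov's inequality, $\Pr(\Omega_n)\to1$ uniformly.

For $d\in\{0,1\}$, the $d$-th derivative of the fit at zero gives observation $i$ in the window the weight
$$n^{-1}h^{-1-d}\,P^{(d)}(0)^\top\Gamma^{-1}P(X_i/h).$$
On $\Omega_n$, each such weight is at most $Cm^{2d+2}/(nh^{1+d})$ in absolute value. The sum of their squares is
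$$n^{-1}h^{-1-2d}\,P^{(d)}(0)^\top\Gamma^{-1}P^{(d)}(0)\le Cm^{4d+2}/(nh^{1+2d}).$$
Together with $1\le2^j\le m/h$, this proves the first and third bounds. The window contains $nh\Gamma_{00}\le Cnh$ observations, so the second bound follows by the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Theorem 2

We condition on $X_1,\dots,X_n$ and work on $\Omega_n$. Let $(\hat S,S)$ be any of $(\hat F,F_0)$, $(\hat f,f_0)$ and $(\hat\nu,\nu)$.

*Step 1: Bias.* Put $k_J=2^Jk(2^J\cdot)$. Least squares reproduces polynomials, and $\sum_{j\le J}\varphi_j=\Phi(2^J\cdot)$. Lemmas 3 and 4 therefore give
$$\sup_y|E\hat S(y)-(k_J*S)(y)|\le C\sum_{j\le J}m_j^3\Delta_j/h_j.$$
Under (3.1), the sum is at most
$$Cr_n^{RI}\sum_{j\ge0}(j+1)^32^{-j(s-1)/6}\le Cr.$$
Under (3.2), it is at most
$$2^{-J\beta}\sum_{m\ge1}m^32^{\beta m}\frac{L^{m+1}}{(m+1)!}\le Cr.$$
Moreover, $\|S\|_\beta\le C$, and $k$ has integral one and vanishing higher moments. So $|k_J*S-S|\le C2^{-J\beta}\le Cr$. The bias is thus at most $Cr$, uniformly in $y$.

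*Step 2: Variance.* Let $Z_j(y)$ be the centered $j$-th term of (A.6). By (A.4), (A.5) and Lemma 4, both $Z_j(y)$ and $2^{-j}Z_j'(y)$ have variance at most $C\sigma_j^2$, where
$$\sigma_j^2=\frac{2^{-j}m_j^6}{nh_j^3}.$$
Under (3.1), the two terms in the definition of $h_j$ give
$$\sigma_j\le C(j+1)^32^{-j/4}\,r_n^{RI}+C(j+1)^{3/2}\,2^jn^{-1/2}.$$
Under (3.2), $\sigma_j=(J-j+1)^32^jn^{-1/2}$. Hence
$$\sum_{j\le J}(j+2)^{\iota/2}\sigma_j\le\begin{cases}Cr_n^{RI}+C2^J(\log^{3+\iota}n/n)^{1/2}&\text{under (3.1)},\\ C2^J(\log^\iota n/n)^{1/2}&\text{under (3.2)}.\end{cases}$$
Since $2^J\le2r^{-1/\beta}$, in both cases
$$\sum_{j\le J}(j+2)^{\iota/2}\sigma_j\le Cr.\tag{A.7}$$
In particular, $E(\hat S(y)-S(y))^2\le Cr^2$ for every $y$.

*Step 3: The quantile.* By Assumption 1(iv), $|F_0(y)-\tau|\ge c|y-q_\tau|$ on $I$. The formula for $\hat q_\tau$ returns $q_\tau$ when $\hat F$ is replaced by $F_0$. Therefore
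$$|\hat q_\tau-q_\tau|\le\int_I1\big\{|\hat F(y)-F_0(y)|\ge c|y-q_\tau|\big\}\,dy.\tag{A.8}$$

*Step 4: A single quantile.* Let $\iota=0$. By (A.8) and Chebyshev's inequality,
$$E|\hat q_\tau-q_\tau|\le\int\min\{1,Cr^2/t^2\}\,dt\le Cr.$$
Because $\beta\ge1$, we have $2^Jr\le2$. So for every fixed $D$,
$$E\sup_{|y-q_\tau|\le Dr}|Z_j(y)|\le E|Z_j(q_\tau)|+\int_{q_\tau-Dr}^{q_\tau+Dr}E|Z_j'(y)|\,dy\le C(1+D)\sigma_j.$$
Summing with (A.7) and adding the bias gives $\hat S(\hat q_\tau)-S(\hat q_\tau)=O_p(r)$.

*Step 5: An interval of quantiles.* Let $\iota=1$ and $l=j+2$. By Lemma 4 and (A.3), the summands of $Z_j(y)$ and $2^{-j}Z_j'(y)$ are bounded by
$$\frac{Cm_j^4}{nh_j^2}=C\sigma_jm_j(nh_j2^{-j})^{-1/2}\le\frac{C\sigma_j}{l}.$$
By Bernstein's exponential inequality, a sum of independent centered variables that are bounded by $V$ and have total variance $\sigma^2$ has $L^l$ norm at most $C(\sqrt l\,\sigma+lV)$. So $Z_j(y)$ and $2^{-j}Z_j'(y)$ have $L^l$ norms at most $C\sqrt l\,\sigma_j$.

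Since $|I|\ge1$,
$$\sup_I|Z_j|^l\le\int_I|Z_j|^l+l\int_I|Z_j|^{l-1}|Z_j'|.$$
Hölder's inequality then yields
$$E\sup_I|Z_j|\le\big(|I|(1+l2^j)\big)^{1/l}\,C\sqrt l\,\sigma_j\le C\sqrt{j+2}\,\sigma_j.$$
By (A.7) and Step 1, $\sup_I|\hat S-S|=O_p(r)$. By (A.8), $\sup_T|\hat q_\tau-q_\tau|=O_p(r)$.

*Step 6: The ratio.* The functions $f_0$ and $\nu$ are Lipschitz. Steps 4 and 5 therefore show that $\hat f(\hat q_\tau)-f_0(q_\tau)$ and $\hat\nu(\hat q_\tau)-\nu(q_\tau)$ are $O_p(r)$, uniformly over $T$ and over the class. Since $f_0(q_\tau)\ge1/L$ and $|\nu|\le L$, the same is true of $\hat\theta(\tau)-\theta(\tau)$. ∎

### A.5 Proof of Theorem 3

We first show, by a standard convexity argument, that quantile regression stays close to any piecewise polynomial that approximates the true quantile function.

**Lemma 5.** *There are constants $c_2,C_2>0$ such that the following holds for every model in $\mathcal P$ and every $h\in(0,1]$. There is a random variable $\Xi\ge0$ with $E\Xi\le C_2(nh)^{-1/2}$ such that, for any $\tau\in T$, vector $\mathbf c$ and $\Delta\ge0$,*
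$$\sup_{|x|\le h}|Q(\tau|x)-z(x/h)'\mathbf c|\le\Delta\ \text{ and }\ \Delta+\Xi\le c_2\quad\Longrightarrow\quad\|\hat{\mathbf c}_\tau-\mathbf c\|\le C_2(\Delta+\Xi).$$

*Proof.* Write $z_i=z(X_i/h)$. A subgradient at $\mathbf d$ of the objective divided by $nh$ is
$$U_\tau(\mathbf d)=\frac1{nh}\sum_iK(X_i/h)\,z_i\,\big(1\{Y_i\le z_i'\mathbf d\}-\tau\big).$$
Let $\Xi=\sup_{\tau,\mathbf d}\|U_\tau(\mathbf d)-EU_\tau(\mathbf d)\|$.

The sets $\{(x,y):y\le z(x/h)'\mathbf d\}$ form a VC class whose index depends only on $p$. For a VC class of functions, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Here the envelope is $C1\{|x|\le h\}$, which gives $E\Xi\le C(nh)^{-1/2}$.

Let $\mathbf v$ be a unit vector, and let $t>0$ satisfy $\Delta+t\sup_{[-1,1]}\|z\|\le1$. For $|x|\le h$ and $z=z(x/h)$, Assumption 1(iv) gives
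$$F(z'\mathbf c+tz'\mathbf v\,|\,x)-\tau=\bar f(x)\,\big(tz'\mathbf v+z'\mathbf c-Q(\tau|x)\big)$$
with $\bar f(x)\in[1/L,L]$. Since $\int Kzz'$ is positive definite,
$$\mathbf v'U_\tau(\mathbf c+t\mathbf v)\ge ct-C\Delta-\Xi.$$
For $C_2$ large, the right side is positive when $t>C_2(\Delta+\Xi)$. For $c_2$ small, values of $t$ just above this threshold are admissible. By convexity, the objective then increases strictly along every ray from $\mathbf c$ beyond distance $t$. So every minimizer lies within $C_2(\Delta+\Xi)$ of $\mathbf c$. ∎

*Proof of Theorem 3(i).* On $\mathcal P_{RI}$, use (2.1) and take $\mathbf c$ from the one-sided Taylor polynomials of $Q(\tau|\cdot)$. Then $\Delta\le Lh^s$. Lemma 5 bounds the error by $O_p(h^{s-1}+(nh^3)^{-1/2})$, uniformly over $T$.

On $\mathcal P_{RC}$, for $\pm x\ge0$,
$$\partial_yF(y|x)=\int f_\pm(y-vx,v)\,dv,\qquad\partial_xF(y|x)=-\int vf_\pm(y-vx,v)\,dv.$$
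Both functions are $\beta$-Hölder in $(y,x)$ with bounded norm. By the implicit function theorem and Assumption 1(iv), $\|Q(\tau|\cdot)\|_{\beta+1}\le C$ on each side, and $QRKD=\theta$. Lemma 5 with $\Delta\le Ch^{\beta+1}$ bounds the error by $O_p(h^\beta+(nh^3)^{-1/2})$.

The stated bandwidths give the stated rates. ∎

*Proof of Theorem 3(ii).* Put $\gamma=\beta$ for $\mathcal P_{RC}$ and $\gamma=0$ for $\mathcal P$. We must produce an error of order $t_n=n^{-\gamma/(2\gamma+3)}$. We split the bandwidths according to a large constant $D$, fixed in the first case.

*Case 1: $nh^{2\gamma+3}\ge D$.* Let $\eta\in(0,1)$. There is $\psi\in\mathcal B$ with $|\psi(t)+t_+|\le\eta$ on $[-1,1]$. To construct it, approximate $-t_+$ within $\eta/2$ by a polynomial that vanishes at zero, and multiply by $k(t/D')/k(0)$ with $D'$ large.

Apply Lemma 1 with this $\psi$ and with
$$\delta=h,\qquad y_0=q_\tau,\qquad\alpha=\alpha_0h^\gamma,\qquad\alpha_0=\min\{\eta,\ c_1/N(\psi)\}.$$
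Let $Y=A+BX$, with $X$ uniform and independent of $(A,B)$. Then $g_1=0$ and $f_0=f_A$, so the model belongs to $\mathcal P$ and $\theta=0$. If $\gamma=\beta$, it belongs to $\mathcal P_{RC}$ by Lemma 1(c).

By Lemma 1(a) and (2.3),
$$Q(\tau|x)-q_\tau=-\frac{\alpha h}{c_0}\,G\Big(\frac{Q(\tau|x)-q_\tau}h\Big)\,\psi\Big(\frac xh\Big).$$
For $|x|\le h$, the right side is at most $2\alpha h/c_0$ in absolute value. So the factor $G$ is within $C\alpha$ of one, and
$$\sup_{|x|\le h}\big|Q(\tau|x)-q_\tau-\alpha x_+/c_0\big|\le C\eta\alpha h,$$
where $C$ does not depend on $\eta$.

Fix $\eta$ small. On the event $\Xi\le\eta\alpha h$, Lemma 5 gives $|\widehat{QRKD}(\tau)-\alpha/c_0|\le C\eta\alpha$, and hence
$$\widehat{QRKD}(\tau)\ge\frac{\alpha}{2c_0}\ge ct_n.$$
By Markov's inequality, this event fails with probability at most $C(\eta\alpha_0)^{-1}(nh^{2\gamma+3})^{-1/2}$. We choose $D\ge1$ so that this is at most $1/2$.

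*Case 2: $nh^{2\gamma+3}<D$.* Take independent $A\sim f_A$, $B\sim f_B$ and uniform $X$. Compare
$$Y=A+BX\qquad\text{and}\qquad Y=A+BX+t_nX_+.$$
Both models belong to $\mathcal P_{RC}$, and their effects are $0$ and $t_n$.

The estimator is a function of the pairs $(X_i,\,Y_i1\{|X_i|\le h\})$. By (2.4) and the convexity of $KL$, the divergence between the two laws of these pairs is at most
$$Cnh^3t_n^2\le CD^{3/(2\gamma+3)}.$$
By the two-model bound in the proof of Theorem 1, under one of the two models the error is at least $t_n/2$ with probability bounded away from zero. ∎
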